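\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}
\newcommand{\pem}{p_{\mathrm{em}}}
\newcommand{\ths}{\vartheta}
\newcommand{\lt}{\underline{\vartheta}}
\newcommand{\ut}{\overline{\vartheta}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Policy Gradients for Heat Storage]{A Concavity-Preserving Policy Gradient Algorithm for Heat Storage with Nearly Optimal Sample Complexity}
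\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
B\"auerle and D\"ottling showed that a prosumer's heat storage is optimally run with two thresholds per period, and that a projected stochastic policy gradient algorithm finds them. For horizon $T$, accuracy $\delta$ and failure probability $q$, their theorem asks for order $T^7/(\delta q)$ episodes, up to a logarithm. We give an algorithm, built on the same pathwise derivative, for which order $(T/\delta)\log(T/(\delta q))$ episodes suffice. Every method needs order $T/\delta$ episodes for an expected gap $\delta$. Of their quantitative assumptions we keep only the lower bound on the density.

At the cost of one more logarithm, this lower bound can be replaced by a hazard rate condition that covers bounded log-concave densities. There the objective can have suboptimal local maxima, so no Polyak-\L ojasiewicz-Kurdyka inequality holds. The proof uses that a policy whose no-trade intervals are too narrow has concave value functions, whose curvature controls the noise of the gradient estimator.

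\section{Introduction}
\noindent
A household with solar collectors, a hot water tank and access to a district heating network must decide how much heat to trade before it knows its own production and demand. Their distribution is rarely known, so the trading rule has to be learned from recorded or simulated episodes. An hourly plan for a season has thousands of periods, which makes the growth of the data requirement with the horizon important.

B\"auerle and D\"ottling \cite{BD} model this task as a Markov decision process with horizon $T$ and tank capacity $P$. They prove that a policy with two thresholds per period is optimal, and they maximize the expected reward $\ell$ over the $2T$ thresholds by projected stochastic gradient ascent. After $K$ iterations with batch size $N$ and initial gap $\Delta_0$, their main convergence result \cite[Theorem 4.14]{BD} gives
\[
\E\big[\ell^*-\ell(\ths^{(K)})\big]\le\Big(1-\frac{\mu_\ell}{16L_{\nabla\ell}+\mu_\ell}\Big)^K\Delta_0+\frac{17\sigma^2}{\mu_\ell N}.
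\]
It assumes that the heat balances have bounded densities that are at least $\mu_Z$ on $[-P,P]$. In addition, every single period must empty a full tank with probability at least $\alpha$, and likewise fill an empty one. The initial law needs atoms of mass at least $\alpha$ at $0$ and $P$ and a bounded density in between. With the other constants fixed, $\mu_\ell\asymp\mu_Z^3\alpha^8T^{-2}$, $L_{\nabla\ell}\asymp T^2$ and $\sigma^2\asymp T$. For a gap $\delta$ with probability $1-q$, the theorem therefore prescribes
\begin{equation}\label{eq:old}
KN\asymp\frac{T^7}{\alpha^{16}\mu_Z^6\,\delta q}\log\frac{2\Delta_0}{\delta q}
\end{equation}
episodes. We determine the correct dependence on $T$ and $\delta$ up to a logarithm, and we show that neither $\alpha$ nor $\mu_Z$ has to be positive.

{\em Related literature.}
The closest work is \cite{BD}, together with the framework of Chen, Hu and Zhao \cite{CHZ} on which it rests. Both obtain convergence from a Polyak-\L ojasiewicz-Kurdyka (P\L K) inequality, which bounds the optimality gap by a multiple of the squared norm of the projected gradient. See also \cite{BR}. Kunnumkal and Topaloglu \cite{KT} prove that stochastic approximation with pathwise derivatives converges to optimal base-stock levels.

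For multi-period inventory control with general bounded demand and $n$ episodes, the optimal gap has order $T/\sqrt n$ \cite{XMX,QSZ,HFZZ}. For a single period, a density lower bound gives order $1/n$ \cite{LYZZ,CM}, and the benefit of log-concave demand is shown in \cite{LPU}. Conditions for fast rates in general control problems are studied in \cite{WBG}.

Several of our tools come from earlier work. Training one period at a time, backwards, is policy search by dynamic programming \cite{BKNS}; a gradient version is analyzed in \cite{KWD}. We evaluate derivatives at the thresholds without weighting them by the state distribution, as in \cite{KT} and in the spirit of the natural policy gradient \cite{Ka}. A deliberate one-sided bias is used in \cite{HFZZ} to handle censored data. Obtaining fast rates by relating noise to excess risk is standard in learning theory \cite{BM}.

{\em Our contribution.}
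We single out a class of threshold policies, called inner, whose value functions are concave even when the policy is far from optimal. For these policies we bound the part of the pathwise derivative that has the wrong sign by the curvature at the same point. Hence a flat objective comes with a nearly noiseless gradient.

We then give a policy gradient algorithm that stays in this class and needs no distributional constant as input. Under the density lower bound alone, it replaces \eqref{eq:old} by
\[
O\Big(\frac{H\pem T}{\mu_Z\,\delta}\log\frac{\pem T}{\mu_Z\,\delta q}\Big)
\]
episodes, for all initial states at once. Here $\pem$ is the emergency price. The factor $H$ bounds the mean length of a simulated path and is bounded independently of $T$. Under a weaker hazard rate condition we obtain the same order in $T$ and $\delta$ with one more logarithm, although the P\L K inequality can fail. We also bound the error of every threshold and prove a minimax lower bound. The algorithm differs from that of \cite{BD}, and we do not claim that the factor $H$ or the logarithms are necessary.

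{\em Outline of the paper.}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:inner} treats inner policies. The algorithm and the main theorem are in Section~\ref{sec:alg}. Section~\ref{sec:lower} gives the lower bound and two examples. Proofs are collected in the appendices.

\section{The storage model and its pathwise derivative}\label{sec:model}
We write $x^\pm=\max\{\pm x,0\}$ and $[x]_a^b=\min\{b,\max\{a,x\}\}$. The selling, buying and emergency prices satisfy $0<\pout\le\pin<\pem$. Throughout, the heat balances $Z_1,\dots,Z_T$ are independent and integrable, with densities $f_t$ and distribution functions $F_t$. An \emph{episode} is a realization of $(Z_1,\dots,Z_T)$.

At time $t<T$ the storage level $X_t=x\in[0,P]$ is moved to some $y\in[0,P]$, which earns
\[
r(x,y)=-\pin(y-x)^++\pout(y-x)^-.
\]
Then the cost $\pem(y+Z_{t+1})^-$ is paid, and $X_{t+1}=[y+Z_{t+1}]_0^P$. The terminal reward is $\pout X_T$. Let $V_t(x)$ be the maximal expected reward from time $t$ on.

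Let $\Theta$ be the set of all $\ths=(\lt_t,\ut_t)_{0\le t<T}$ with $0\le\lt_t\le\ut_t\le P$. The policy $\ths$ chooses $y=\pi_t(x)\coloneqq[x]_{\lt_t}^{\ut_t}$. Its value functions satisfy $V_T^\ths(x)=\pout x$ and
\begin{align*}
V_t^\ths(x)&=r(x,\pi_t(x))+h_t^\ths(\pi_t(x)),\qquad h_t^\ths(y)\coloneqq\E W_{t+1}(y+Z_{t+1}),\\
W_t(x)&\coloneqq-\pem x^-+V_t^\ths([x]_0^P).
\end{align*}
For an initial law $\rho$, the objective is $\ell(\ths)=\int V_0^\ths\,d\rho$, with maximum $\ell^*$. We bound
\[
R(\ths)\coloneqq\sup_{x\in[0,P]}\big(V_0(x)-V_0^\ths(x)\big),
\]
which dominates $\ell^*-\ell(\ths)$ for every $\rho$.

Fix $\ths$, put $\lt_T=\ut_T=0$, and call $I_t=[\lt_t,\ut_t)$ the \emph{band} at time $t$. Outside the band, the price of a marginal unit of heat is
\[
\varphi_t=\pem\1_{(-\infty,0)}+\pin\1_{[0,\lt_t)}+\pout\1_{[\ut_t,P)}.
\]
For $t<T$, let $s>t$ be the first time with $y+Z_{t+1}+\dots+Z_s\notin I_s$, and define
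\[
\hat a_t(y)\coloneqq\varphi_s(y+Z_{t+1}+\dots+Z_s),\qquad a_t(y)\coloneqq\E\hat a_t(y).
\]
Almost surely, $\hat a_t(y)$ equals the pathwise derivative of \cite[Lemma 4.7]{BD}. It lies in $[0,\pem]$ and depends only on the thresholds after time $t$. Let $w_t=a_t$ on $I_t$ and $w_t=\varphi_t$ elsewhere. Conditioning on $Z_{t+1}$ gives
\begin{equation}\label{eq:rec}
a_t(y)=\E w_{t+1}(y+Z_{t+1}).
\end{equation}

The function $W_T$ is a primitive of $w_T$. If $W_{t+1}$ is a primitive of $w_{t+1}$, then $h_t^\ths$ is a primitive of $a_t$ by Fubini's theorem, and so $W_t$ is a primitive of $w_t$. Both statements therefore hold for all $t$.

By \cite[Theorem 3.4 and its proof]{BD}, there is $\ths^*\in\Theta$ with $V_t=V_t^{\ths^*}$ for all $t$. Its functions $a_t^*$ satisfy
\begin{equation}\label{eq:opt}
a_t^*\ge\pin\text{ on }[0,\lt_t^*),\quad \pout\le a_t^*\le\pin\text{ on }[\lt_t^*,\ut_t^*),\quad a_t^*\le\pout\text{ on }[\ut_t^*,P).
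\end{equation}
In particular $w_t^*=[a_t^*]_{\pout}^{\pin}$ on $[0,P)$.

\section{Inner threshold policies}\label{sec:inner}
The proofs for this section are in Appendix~\ref{app:A}. We use one of the following two conditions.

\begin{assumption}\label{as:A}
There is $\mu_Z>0$ with $f_t\ge\mu_Z$ on $[-P,P]$ for all $t$.
\end{assumption}

\begin{assumption}\label{as:B}
There is $\lambda>0$ such that, for all $t$,
\begin{itemize}
\item[(I)] $f_t(z)\ge\lambda F_t(z)$ whenever $z\in[-P,0]$ and $F_t(z)\le\pin/\pem$,
\item[(II)] $f_t(z)\ge\lambda(1-F_t(z))$ whenever $z\in[0,P]$ and $F_t(z)\ge\pout/\pem$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:lc}
Assumption~\ref{as:A} is one part of \cite[Assumption 4.1]{BD}. It forces $2\mu_ZP\le1$ and implies Assumption~\ref{as:B} with $\lambda=\mu_Z$.

A log-concave density with standard deviation at most $\sigma_Z$ satisfies $f\ge\min\{F,1-F\}/(\sqrt3\sigma_Z)$, see \cite[Proposition 4.1]{Bo}. Such heat balances therefore satisfy Assumption~\ref{as:B} with
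\[
\lambda=\frac{\min\{\pem-\pin,\pout\}}{\sqrt3\,\sigma_Z\,\pem},
\]
whatever their means and supports are.
\end{remark}

\begin{definition}
The parameter $\ths$ is \emph{inner at time $t$} if $\pout\le a_t\le\pin$ on $I_t$. It is \emph{inner} if this holds at all times.
\end{definition}

An inner policy may trade too much. However, when it does not trade, its own marginal value agrees with that decision. The parameter $\ths^*$ is inner, and so is every parameter with $\lt_t=\ut_t$ for all $t$.

\begin{theorem}\label{thm:curv}
Let $t<T$, and let $\ths$ be inner at all times after $t$. Then $a_t$ is non-increasing and absolutely continuous, so $h_t^\ths$ is concave. A version $k_t$ of $-a_t'$ has the following properties for $y\in[0,P]$.
\begin{itemize}
\item[a)] Under Assumption~\ref{as:A}, $k_t(y)\ge\pem\mu_Z$.
\item[b)] Under Assumption~\ref{as:B},
\begin{align}
k_t(y)&\ge\lambda\,\E(\hat a_t(y)-\pin)^+&&\text{if }a_t(y)\le\pin,\label{eq:sb1}\\
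k_t(y)&\ge\lambda\,\E(\pout-\hat a_t(y))^+&&\text{if }a_t(y)\ge\pout.\label{eq:sb2}
\end{align}
\end{itemize}
\end{theorem}

The loss from trading too much at time $t$ is measured by
\[
A_t\coloneqq\int_0^{\lt_t}(\pin-a_t(y))^+dy,\qquad B_t\coloneqq\int_{\ut_t}^P(a_t(y)-\pout)^+dy.
\]
These quantities refer to the policy's own continuation. For this reason the errors of different periods only add up and are not amplified.

\begin{lemma}\label{lem:gap}
If $\ths$ is inner, then $R(\ths)\le\sum_{t<T}\max\{A_t,B_t\}$. For every $\ths\in\Theta$ we have $R(\ths)\le\pem PT$.
\end{lemma}

\section{A backward policy gradient algorithm}\label{sec:alg}
The proofs for this section are in Appendix~\ref{app:B}. In \cite[Lemma 4.4]{BD}, the partial derivatives of $\ell$ are $a_t(\lt_t)-\pin$ and $a_t(\ut_t)-\pout$, each multiplied by the probability that the threshold is active. We omit these probabilities. Starting from the widest band, we move each threshold inwards until the sample gradient clearly points back. The resulting overshoot makes the policy inner.

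Fix a batch size $N\ge2$ and $q\in(0,1)$, and put
\[
\eta\coloneqq P/N,\qquad c\coloneqq\log(8TN/q).
\]
Suppose the thresholds after time $t$ have been chosen. A \emph{batch} consists of $N$ copies of $(Z_{t+1},Z_{t+2},\dots)$ and of $N$ variables $U^{(n)}$ that are uniform on $[0,\eta)$, all independent. Let $\hat a_t^{(n)}$ be the pathwise derivative along the $n$-th copy. For $j=1,\dots,N$ and $p\in\{\pin,\pout\}$ define
\begin{align*}
G_j^{(n)}(p)&\coloneqq\frac{\hat a_t^{(n)}\big((j-1)\eta+U^{(n)}\big)-p}{\pem}\in[-1,1],\\
S_j(p)&\coloneqq\Big(\sum_{n=1}^NG_j^{(n)}(p)^+\Big)^{1/2}-\Big(\sum_{n=1}^NG_j^{(n)}(p)^-\Big)^{1/2}.
\end{align*}
Thus $S_j(p)$ is the sample gradient $\sum_nG_j^{(n)}(p)$ on the $j$-th \emph{cell} $[(j-1)\eta,j\eta]$, normalized by the sum of the two square roots.

\begin{algorithm}[H]
\caption{backward stochastic PG}\label{alg}
\begin{algorithmic}
\Require batch size $N$, failure probability $q$
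\For{$t=T-1,\dots,0$}
\State Draw a new batch, and set $J\gets1$, $J'\gets N$
\State \textbf{while} $J<N$ and $S_J(\pin)>-2\sqrt c$ \textbf{do} $J\gets J+1$
\State \textbf{while} $J'>1$ and $S_{J'}(\pout)<2\sqrt c$ \textbf{do} $J'\gets J'-1$
\State $\lt_t\gets J\eta$ and $\ut_t\gets(J'-1)\eta$
\State Project: if $\lt_t>\ut_t$, replace both by their mean
\EndFor
\State \Return $\hat\ths=(\lt_t,\ut_t)_{t<T}$
\end{algorithmic}
\end{algorithm}

A path need not be simulated up to time $T$. Let $\tau_t$ be the first $k$ for which the partial sums $0,Z_{t+1},\dots,Z_{t+1}+\dots+Z_{t+k}$ have range (maximum minus minimum) at least $P$, capped at $T-t$. The first $\tau_t$ disturbances determine $\hat a_t(y)$ for all $y\in[0,P)$, and only these are drawn. Put
\[
H\coloneqq\sum_{k\ge0}\max_{t<T}\PP(\tau_t>k)\in[1,T].
\]

\begin{lemma}[Number of episodes]\label{lem:cost}
With probability at least $1-Te^{-N/3}$, Algorithm~\ref{alg} draws at most $2HN$ copies of each $Z_s$, so that $\lceil2HN\rceil$ episodes suffice to run it. Its expected number of operations is $O(HTN)$. Moreover:
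\begin{itemize}
\item[a)] under Assumption~\ref{as:A}, $H\le3/(\mu_ZP)$;
\item[b)] if $f_t\le L_Z$ for all $t$, then $H\le2\lceil32L_Z^2P^2\rceil$.
\end{itemize}
\end{lemma}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
With probability at least $1-q$, the output $\hat\ths$ of Algorithm~\ref{alg} is inner and satisfies the following bounds.
\begin{itemize}
\item[a)] Under Assumption~\ref{as:A},
\[
R(\hat\ths)\le\frac{17\,\pem T}{\mu_ZN}\log\frac{8TN}{q}.
\]
\item[b)] Under Assumption~\ref{as:B},
\[
R(\hat\ths)\le\frac{\pem T}{N}\Big(35P+\frac{256\log_2N}{\lambda}\Big)\log\frac{8TN}{q}.
\]
\end{itemize}
In particular, under Assumption~\ref{as:A} we have $\PP(\ell^*-\ell(\hat\ths)>\delta)\le q$ for every initial law as soon as
\begin{equation}\label{eq:N}
N\ge\frac{34\,\pem T}{\mu_Z\delta}\log\frac{272\,\pem T^2}{\mu_Z\delta q}.
\end{equation}
\end{theorem}

By Lemma~\ref{lem:gap}, adding $q\pem PT$ to either right-hand side gives a bound on $\E R(\hat\ths)$. The thresholds converge as well. While \cite[Corollary 4.15]{BD} bounds their total squared error, we can bound the error of each one.

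\begin{corollary}\label{cor}
Under Assumption~\ref{as:A}, with probability at least $1-q$,
\[
\|\hat\ths-\ths^*\|_\infty^2\le\frac{68}{\mu_Z^3PN}\log\frac{8TN}{q}.
\]
\end{corollary}

\section{Lower bound and examples}\label{sec:lower}
The proofs for this section are in Appendix~\ref{app:C}. Let $\beta=\pin/\pem$.

\begin{theorem}\label{thm:lower}
Let $0<\mu\le\beta(1-\beta)/(4P)$, $n\ge(\mu P)^{-2}$, and let $\rho$ be uniform on $\{0,P\}$. For every estimator $\tilde\ths\in\Theta$ based on $n$ independent episodes, possibly randomized, there are heat balances with
\[
\E\big[\ell^*-\ell(\tilde\ths)\big]\ge\frac{\pin\,\beta(1-\beta)}{128}\cdot\frac{T}{\mu n}.
\]
They satisfy \cite[Assumption 4.1]{BD} with $\mu_Z=L_Z=\mu$ and $\alpha=\min\{\beta,1-\beta\}/2$.
\end{theorem}

Lemma~\ref{lem:cost}\,b) gives $H\le2$ on this class. For fixed prices, Theorem~\ref{thm:main}\,a) is therefore optimal there in $T$, $\mu_Z$ and the number of episodes, up to a logarithm.

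The next example shows that Theorem~\ref{thm:main}\,b) cannot be reached by improving the constant in a P\L K inequality. Such an inequality makes every local maximum global.

\begin{proposition}\label{prop:local}
Let $P=1$, $T=2$, $\pout<\pin$ and $\rho(\{0\})>0$. Let $Z_1$ and $Z_2$ be uniform on $[\frac18,\frac14]$ and $[-\frac58,-\frac12]$, respectively. Then Assumption~\ref{as:B} holds, and $\ell$ has a local maximum that is not global.
\end{proposition}

\begin{remark}
The Gaussian experiment of \cite[Section 5]{BD} has $T=24$, $P=1$, $(\pout,\pin,\pem)=(0.4,1,3)$, standard deviation $0.22$ and smallest mean $-0.3$. Hence $\alpha<2\cdot10^{-9}$ and $\mu_Z<5\cdot10^{-8}$, and the constant of \cite[Lemma 4.13]{BD} satisfies $\mu_\ell<10^{-96}$. In the same example, Assumption~\ref{as:B} holds with $\lambda=1.1$. Indeed, $f/F$ is decreasing and exceeds $4.9$ at $F=1/3$, while $f/(1-F)$ is increasing and exceeds $1.1$ at $F=2/15$.
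\end{remark}

\appendix
\section{Proofs for Section~\ref{sec:inner}}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
We use backward induction. For $t=T-1$ the band $I_{t+1}$ is empty, so no hypothesis is needed. Otherwise assume the statement for $t+1$.

On $I_{t+1}$ the function $w_{t+1}$ is continuous, non-increasing and takes values in $[\pout,\pin]$. Hence it is right-continuous and non-increasing on $\R$. We can thus write $w_{t+1}(x)=\nu((x,\infty))$ for a measure $\nu$ on $[0,P]$ of mass $\pem$. By \eqref{eq:rec},
\begin{equation}\label{eq:mix}
a_t(y)=\int F_{t+1}(x-y)\,\nu(dx).
\end{equation}
By Fubini's theorem, $-a_t$ is a primitive of
\[
k_t(y)\coloneqq\int f_{t+1}(x-y)\,\nu(dx)\ge0.
\]
This proves the first assertion. It also proves a), since $x-y\in[-P,P]$ for $x,y\in[0,P]$.

For b), note that $\nu(\{0\})\ge\pem-\pin$ and $\nu(\{P\})\ge\pout$, and that $\nu$ has density $k_{t+1}$ in the interior of $I_{t+1}$. Therefore
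\begin{equation}\label{eq:k}
\begin{split}
k_t(y)\ge{}&(\pem-\pin)f_{t+1}(-y)+\pout f_{t+1}(P-y)\\
&+\E\big[(k_{t+1}\1_{I_{t+1}})(y+Z_{t+1})\big].
\end{split}
\end{equation}
Put $e_t(y)=\E(\hat a_t(y)-\pin)^+$ and $o_t(y)=\E(\pout-\hat a_t(y))^+$. A value above $\pin$ arises only from a shortfall, and a value below $\pout$ only from an overflow. Conditioning on $Z_{t+1}$ gives
\begin{align*}
e_t(y)&=(\pem-\pin)F_{t+1}(-y)+\E\big[(e_{t+1}\1_{I_{t+1}})(y+Z_{t+1})\big],\\
o_t(y)&=\pout\big(1-F_{t+1}(P-y)\big)+\E\big[(o_{t+1}\1_{I_{t+1}})(y+Z_{t+1})\big].
\end{align*}
Since $\ths$ is inner at time $t+1$, the induction hypothesis gives $k_{t+1}\ge\lambda\max\{e_{t+1},o_{t+1}\}$ on $I_{t+1}$. Moreover, \eqref{eq:mix} shows that
\[
\pem F_{t+1}(-y)\le a_t(y)\le\pem F_{t+1}(P-y).
\]
If $a_t(y)\le\pin$, then Assumption~\ref{as:B}\,(I) applies at $z=-y$, and \eqref{eq:k} yields $k_t(y)\ge\lambda e_t(y)$. If $a_t(y)\ge\pout$, then (II) applies at $z=P-y$, and \eqref{eq:k} yields $k_t(y)\ge\lambda o_t(y)$.
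\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $t$ and $x$. Let $Q(y)=r(x,y)+h_t^\ths(y)$ and $y_0=\pi_t(x)$. The Bellman equation gives
\begin{equation}\label{eq:step}
V_t(x)-V_t^\ths(x)\le\max_{[0,P]}Q-Q(y_0)+\sup_{[0,P]}\big(V_{t+1}-V_{t+1}^\ths\big).
\end{equation}
The slope $Q'$ equals $a_t-\pout$ to the left of $x$ and $a_t-\pin$ to the right of $x$. In particular $|Q'|\le\pem$, and iterating \eqref{eq:step} proves the second claim.

Now let $\ths$ be inner. On $(0,\lt_t)$ we have $-Q'\le(\pin-a_t)^+$. The interval $(\lt_t,y_0)$ lies in the band and to the left of $x$, so $Q'\ge0$ there. Hence $Q(y)-Q(y_0)\le A_t$ for $y\le y_0$.

Similarly, $(y_0,\ut_t)$ lies in the band and to the right of $x$, so $Q'\le0$ there. On $(\ut_t,P)$ we have $Q'\le(a_t-\pout)^+$. Hence $Q(y)-Q(y_0)\le B_t$ for $y\ge y_0$. Iterating \eqref{eq:step} proves the first claim.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}\label{app:B}

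\begin{proof}[Proof of Lemma~\ref{lem:cost}]
A path started at $t<s$ uses a copy of $Z_s$ exactly when its length exceeds $s-t-1$. The lengths do not depend on the thresholds, so they are independent. The number of copies of $Z_s$ is thus a sum of independent indicators with mean at most $HN$. By the Chernoff bound, it exceeds $2HN$ with probability at most $e^{-HN/3}\le e^{-N/3}$. Take a union bound over $s$. All entries of independent episodes are independent, so each request for $Z_s$ can be served by the next unused entry of period $s$.

Along one path, the starting points that have not yet left a band form an interval. Each step cuts at most four pieces from it, on each of which $\hat a_t^{(n)}$ is constant. Recording the jumps of these step functions and taking cumulative sums over the cells gives all $S_j(p)$. The number of operations is linear in $N$ plus the total path length, which has mean at most $HN$.

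a) In each step, $|Z_s|\ge P/2$ has probability at least $\mu_ZP$, and this makes the range at least $P/2$. If the range is $d\in[P/2,P)$, the increments that keep it below $P$ form a subinterval of $[-P,P]$ of length $2P-d$. The path then ends with probability at least $\mu_ZP/2$ per step. So every $\tau_t$ is stochastically dominated by the sum of two independent geometric variables with means $1/(\mu_ZP)$ and $2/(\mu_ZP)$.

b) A sum of $m$ independent variables with densities at most $L_Z$ has a density at most $L_Z\sqrt{2/m}$. This follows from results of Rogozin and Ball, see \cite[Theorem 1.2]{RV}. For $m=\lceil32L_Z^2P^2\rceil$, the sum lies in $(-P,P)$ with probability at most $1/2$. Applying this to consecutive blocks gives $\PP(\tau_t>im)\le2^{-i}$, so $H\le2m$.
\end{proof}

We need a square-root form of the Chernoff bound, which in the binomial case goes back to Okamoto \cite{Ok}.

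\begin{lemma}\label{lem:sqrt}
If $Y$ is a sum of independent $[0,1]$-valued variables and $m=\E Y$, then $\PP(|\sqrt Y-\sqrt m|>\sqrt c)\le2e^{-c}$.
\end{lemma}

\begin{proof}
Assume $m>0$. We have $\E e^{uY}\le\exp(m(e^u-1))$ for all $u\in\R$. Hence $\PP(Y\ge s)$ for $s\ge m$, and $\PP(Y\le s)$ for $0\le s\le m$, are at most $\exp(-s\log(s/m)+s-m)$. Since $s\log(s/m)\ge2s-2\sqrt{sm}$, this is at most $\exp(-(\sqrt s-\sqrt m)^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the good event.}
The batch at time $t$ is independent of the thresholds after $t$. Condition on those thresholds, and let
\[
m_j^\pm(p)\coloneqq\E\sum_{n=1}^NG_j^{(n)}(p)^\pm=\frac{N}{\pem\eta}\int_{(j-1)\eta}^{j\eta}\E(\hat a_t(y)-p)^\pm\,dy.
\]
Apply Lemma~\ref{lem:sqrt} to the $4N$ sums of each period. With probability at least $1-8TNe^{-c}=1-q$,
\begin{equation}\label{eq:good}
\Big|S_j(p)-\Big(\sqrt{m_j^+(p)}-\sqrt{m_j^-(p)}\Big)\Big|\le2\sqrt c
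\end{equation}
for all $t$, $j$ and $p$. From now on we work on this event.

\medskip\noindent\emph{Step 2: the output is inner.}
Suppose that $\hat\ths$ is inner at all times after $t$. By Theorem~\ref{thm:curv}, $a_t$ is non-increasing. If $I_t$ is empty, there is nothing to prove. Otherwise the projection was inactive, $J<N$ and $J'>1$.

Then $S_J(\pin)\le-2\sqrt c$, and \eqref{eq:good} gives $m_J^+(\pin)\le m_J^-(\pin)$. This says that the average of $a_t$ over cell $J$ is at most $\pin$. By monotonicity, $a_t\le\pin$ on $[\lt_t,P]$. In the same way, the average over cell $J'$ is at least $\pout$, so $a_t\ge\pout$ on $[0,\ut_t]$. By backward induction, $\hat\ths$ is inner.

\medskip\noindent\emph{Step 3: the cells that were passed.}
Fix $t$ and write $m_j^\pm=m_j^\pm(\pin)$. Define
\[
g(y)\coloneqq\frac N\pem\big(\pin-a_t(y)\big),\qquad g_j\coloneqq g(j\eta),\qquad d_j\coloneqq m_j^--m_j^+.
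\]
The function $g$ is non-decreasing and at most $N$. Its average over cell $j$ is $d_j$, so $g_{j-1}\le d_j\le g_j$. The projection can only lower $\lt_t$, hence
\begin{equation}\label{eq:A}
A_t\le\frac\pem N\int_0^{J\eta}g(y)^+dy.
\end{equation}
Each cell contributes at most $\eta N=P$ to this integral. For $j<J$ we have $S_j(\pin)>-2\sqrt c$, so \eqref{eq:good} gives
\begin{equation}\label{eq:pass}
\sqrt{m_j^-}\le\sqrt{m_j^+}+4\sqrt c.
\end{equation}

\medskip\noindent\emph{Step 4: the loss under Assumption~\ref{as:A}.}
Since $m_j^++m_j^-\le N$, inequality \eqref{eq:pass} implies
\[
d_j\le4\sqrt c\,\Big(\sqrt{m_j^-}+\sqrt{m_j^+}\Big)\le\sqrt{32cN},\qquad j<J.
\]
If $J>2$, it follows that $g\le\sqrt{32cN}$ on $[0,(J-2)\eta]$. By Theorem~\ref{thm:curv}\,a), the slope of $g$ is at least $\mu_ZN$. The integral of $g^+$ over this interval is therefore at most $32cN/(2\mu_ZN)=16c/\mu_Z$. At most two cells remain, and they contribute at most $2P\le c/\mu_Z$. Hence
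\begin{equation}\label{eq:Da}
A_t\le\frac{17\pem c}{\mu_ZN}.
\end{equation}

\medskip\noindent\emph{Step 5: the loss under Assumption~\ref{as:B}.}
The cells with $g_j\le32c$ together contribute at most $32cP$ to the integral in \eqref{eq:A}. At most one cell has $g_{j-1}\le32c<g_j$. This cell and cell $J$ contribute at most $2P$.

Every remaining cell has $j<J$ and $g_{j-1}>32c$, and it contributes $\eta d_j$. Squaring \eqref{eq:pass} gives $d_j\le8(cm_j^+)^{1/2}+16c$. Since $d_j>32c$, we get $d_j^2\le256\,c\,m_j^+$. We have $a_t<\pin$ on the whole cell, so integrating \eqref{eq:sb1} yields
\[
m_j^+\le\frac{g_j-g_{j-1}}{\lambda\eta}.
\]
Put $\xi_j=g_j/g_{j-1}\ge1$. Using $d_j\ge g_{j-1}$ and $\min\{1,\xi-1\}\le\log_2\xi$ for $\xi\ge1$, we obtain
\[
\eta d_j\le\min\Big\{P,\ \frac{256c}\lambda(\xi_j-1)\Big\}\le\Big(P+\frac{256c}\lambda\Big)\log_2\xi_j.
\]
These cells are consecutive, and $1\le g\le N$ on them. So the logarithms sum to at most $\log_2N$. Since $2+\log_2N\le3c$, we conclude that
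\begin{equation}\label{eq:Db}
A_t\le\frac{\pem c}N\Big(35P+\frac{256\log_2N}\lambda\Big).
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
For $B_t$, number the cells from right to left, take $g(y)=N(a_t(P-y)-\pout)/\pem$, and let $m^\mp(\pout)$ play the role of $m^\pm$. The projection can only raise $\ut_t$. Steps 3--5 apply with \eqref{eq:sb2} in place of \eqref{eq:sb1}, so \eqref{eq:Da} and \eqref{eq:Db} also hold for $B_t$. Lemma~\ref{lem:gap} now gives a) and b).

Finally, let $b=17\pem T/(\mu_Z\delta)$. Under \eqref{eq:N},
\[
c=\log\frac N{2b}+\log\frac{16Tb}q\le\frac N{2b}+\frac N{2b},
\]
so the bound in a) is at most $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We work on the event \eqref{eq:good}. Let $D$ be the right-hand side of \eqref{eq:Da}, let $\kappa=\pem\mu_Z$, and let $\|\cdot\|_1$ be the norm of $L^1[0,P]$. Since $\hat\ths$ is inner, $\|w_t-[a_t]_{\pout}^{\pin}\|_1\le A_t+B_t\le2D$. Clipping is non-expansive, so
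\[
\|w_t-w_t^*\|_1\le\|a_t-a_t^*\|_1+2D.
\]
The functions $w_{t+1}$ and $w_{t+1}^*$ agree outside $[0,P)$. For $x\in[0,P]$, Assumption~\ref{as:A} gives $\int_0^Pf_{t+1}(x-y)\,dy\le1-\mu_ZP$. By \eqref{eq:rec},
\[
\|a_t-a_t^*\|_1\le(1-\mu_ZP)\|w_{t+1}-w_{t+1}^*\|_1.
\]
As $w_T=w_T^*$, induction yields $\|a_t-a_t^*\|_1+2D\le2D/(\mu_ZP)$.

By Theorem~\ref{thm:curv}\,a), $a_t^*$ decreases at rate at least $\kappa$. Together with \eqref{eq:opt}, this gives
\begin{align*}
\frac\kappa2(\lt_t-\lt_t^*)^2&\le\max\Big\{\int_0^{\lt_t}(\pin-a_t^*)^+dy,\ \int_{\lt_t}^P(a_t^*-\pin)^+dy\Big\}\\
&\le\|a_t-a_t^*\|_1+\max\{A_t,B_t\}\le\frac{2D}{\mu_ZP}.
\end{align*}
The second inequality uses that $a_t\le\pin$ on the band. The same argument with $\pout$ applies to $\ut_t$. Substituting $D$ and $\kappa$ proves the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
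We use Assouad's method, see \cite[Chapter 2]{Ts}.

\medskip\noindent\emph{Step 1: the instances.}
Let $\kappa=\pem\mu$ and $\varepsilon=\sqrt{\beta(1-\beta)/n}/(4\mu)\le P/8$. Put $\beta_t=\beta$ for $t<T$ and $\beta_T=\pout/\pem$. For $\omega\in\{-1,1\}^T$ let
\[
b_t=\beta-\mu P(\tfrac12+\beta_t)+\omega_t\mu\varepsilon\in[\beta-2\mu P,\beta].
\]
Let $Z_t$ have density $\mu$ on $[-P,P]$. Spread mass $b_t$ uniformly over $[-P-1/\mu,-P)$, and the remaining mass uniformly over $(P,P+1/\mu]$. These two masses are at least $\beta/2$ and $(1-\beta)/2$, and the density never exceeds $\mu$.

\medskip\noindent\emph{Step 2: the optimal thresholds.}
By \eqref{eq:rec}, for $y\in[0,P]$,
\[
a_t^*(y)=\pem\big(b_{t+1}+\mu(P-y)\big)+\mu\int_0^Pw_{t+1}^*\,dx=\pin+\kappa(u_t-y),
\]
where
\[
u_t=\frac P2+\omega_{t+1}\varepsilon-\gamma_{t+1},\qquad\gamma_s=\beta_sP-\frac1\pem\int_0^Pw_s^*\,dx.
\]
We have $\gamma_T=0$. If $s<T$ and $u_s\ge0$, then $\pin-\kappa x\le w_s^*(x)\le\pin$ on $[0,P)$, so $0\le\gamma_s\le\mu P^2/2\le P/32$. By induction, $u_t\in(0,P)$ for all $t$, and hence $u_t=\lt_t^*$. The number $\gamma_{t+1}$ depends only on $\omega_{t+2},\dots,\omega_T$. Flipping $\omega_{t+1}$ therefore moves $u_t$ by exactly $2\varepsilon$.

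\medskip\noindent\emph{Step 3: the loss.}
Let $Y_t=\pi_t(X_t)$ under a policy $\ths$. Telescoping gives
\[
\ell^*-\ell(\ths)=\sum_{t<T}\E\big[V_t(X_t)-r(X_t,Y_t)-h_t^{\ths^*}(Y_t)\big].
\]
The integrand is non-negative, and it equals $\frac\kappa2(\lt_t-u_t)^2$ when $X_t=0$. Since $\PP(X_t=0)\ge\beta/2$,
\begin{equation}\label{eq:quad}
\ell^*-\ell(\ths)\ge\frac{\pin\mu}4\sum_{t<T}(\lt_t-u_t)^2.
\end{equation}

\medskip\noindent\emph{Step 4: testing.}
Flip $\omega_{t+1}$. The Kullback--Leibler divergence between the two laws of one episode is at most their $\chi^2$-divergence, which is at most
\[
(2\mu\varepsilon)^2\Big(\frac2\beta+\frac2{1-\beta}\Big)=\frac1{2n}.
\]
By Pinsker's inequality, the two laws of the data have total variation distance at most $1/2$. For every real number, the average of its squared distances to the two values of $u_t$ is at least $\varepsilon^2$. Integrating against the minimum of the two laws shows that the average of the two mean squared errors of $\tilde\ths$ in this coordinate is at least $\varepsilon^2/2$. Averaging \eqref{eq:quad} over $\omega$ gives the lower bound $\pin\mu T\varepsilon^2/8$, which is the claim.
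\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Uniform laws are log-concave, so Remark~\ref{rem:lc} applies. On $[0,1]$ we have $a_1(x)=\pout+(\pem-\pout)F_2(-x)$. The function $\psi(y)=\E a_1(y+Z_1)$ is continuous and non-increasing on $[0,\frac34]$, with $\psi(\frac14)=\pem$ and $\psi(\frac12)=\pout$. Choose $u\in(\frac14,\frac12)$ with $\psi(u)=\pin$, and let
\[
\ths=(\lt_0,\ut_0,\lt_1,\ut_1)=(u,\tfrac12,0,1).
\]

Let $\ths'\in\Theta$ with $\|\ths'-\ths\|_\infty\le\frac1{16}$. At time $0$ both policies choose a level in $[0,\frac9{16}]$. From any such level, $X_1\in[\frac18,\frac{13}{16}]$, and neither policy trades at time $1$. So $h_0^{\ths'}=h_0^\ths$ on $[0,\frac9{16}]$, with derivative $\psi$. For every $x$, the point $[x]_u^{1/2}$ maximizes $r(x,\cdot)+h_0^\ths$ over this interval. Hence $\ell(\ths')\le\ell(\ths)$.

If $X_0=0$, then $X_1=u+Z_1$ and $a_1(X_1)$ has mean $\pin$. The function $a_1$ takes the value $\pin$ at only one point, so $a_1(X_1)>\pin$ with positive probability. On this event a small purchase at time $1$ is strictly profitable. Since $\rho(\{0\})>0$, we get $\ell(\ths)<\ell^*$.
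\end{proof}

\end{document}
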